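# Online $k$-means Clustering with Moving Clusters: The Optimal Trade-off Between Centers and Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In online $k$-means, a learner announces a set of centers, sees a new point, and pays the squared distance from that point to the nearest center. Known guarantees compare the total loss with that of $k$ fixed centers, and so say little when the clusters move. We compare it instead with $k$ centers that move freely and pay for the square variation of their paths.

We determine the best competitive ratio against this benchmark, up to constant factors. For a learner with $m\ge Ck$ centers and a stream of $n\ge k^2$ points, it is
$$\Theta\Big(\log\big(2+\min\{k,\ k\log n/m\}\big)\Big).$$
Thus a constant ratio takes $\Theta(k\log n)$ centers, and the best ratio with $O(k)$ centers is $\Theta(\min\{\log k,\log\log n\})$. The upper bound is achieved by a deterministic algorithm that stores $O(k\log n)$ points and assumes nothing about the data. The lower bound holds on the real line, for randomized algorithms with unlimited time and memory.

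## 1 Introduction

A learner that runs indefinitely should expect its data to change. In a clustering problem, the clusters may drift, jump, cross one another, or fall silent for a long time and then resume.

We study this situation in the *online $k$-means setting*. At each time $t$,

- a point $x_t\in\mathbb R^d$ is revealed;
- if $t\ge2$, the learner pays $d(x_t,S_{t-1})^2$, where $S_{t-1}$ is its current set of centers;
- the learner chooses new centers $S_t$.

Bhattacharjee, Imola, Moshkovitz and Dasgupta [BIMD23] gave a randomized algorithm with $O(k\log^6n)$ centers whose loss on any sequence $X_n=(x_1,\dots,x_n)$ is $O(\mathcal L_k(X_n)+\Lambda(X_n))$. Here $\mathcal L_k$ is the cost of the best $k$ fixed centers, and
$$\Lambda(X_n)=\sum_{t=2}^n d(x_t,X_{t-1})^2$$
is the loss of a learner that keeps every point. They showed that the term $\Lambda$ cannot be avoided.

Their motivation is lifelong learning, in which the data distribution changes over time. The benchmark $\mathcal L_k$, however, is small only if the clusters stay where they are. A single cluster following a random walk with unit steps typically has $\mathcal L_1$ of order $n^2$, although it can be predicted with total loss $n$.

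In this paper we ask how well a learner can compete with $k$ *moving* clusters. The *square variation* of a sequence $Y=(y_1,y_2,\dots)$ is
$$V(Y)=\max_{i_0<i_1<\dots<i_p}\ \sum_{a=1}^p d(y_{i_{a-1}},y_{i_a})^2 .$$
The *tracking cost* $\mathcal V_k(X_n)$ is the least total square variation of a partition of $X_n$ into $k$ subsequences. Up to a factor of 8, it equals the cost of the best $k$ moving centers, where each center also pays for the square variation of its path. It is always $O(\mathcal L_k)$, and it can be smaller by a factor of order $n$.

Our algorithm and its analysis rest on three ideas.

First, a point is worth keeping for either of two reasons: it was far from the centers when it arrived, or no later point has come near it. We give each point one deadline for each reason and keep it until both have passed.

Second, a learner that follows this rule loses a cluster only when other clusters pass close by and are mistaken for it. We bound the total cost of these confusions by $O(\log k)$ times the tracking cost, for any motion of $k$ clusters in any dimension.

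Third, the logarithm arises only when a large group of clusters travels together and causes confusions at many nested scales. The losses at small scales then warn of losses to come at large ones. We spend additional centers on regions where loss has recently been concentrated.

The result is Algorithm 1. Its parameter $\beta$ trades centers against loss.

**Theorem 1 (Upper Bound).** *Let $X$ be any data sequence, let $k\ge1$, and let $\beta\in[1,k]\cup\{\infty\}$. The deterministic algorithm $\mathrm{Online\_Track}(X,k,\beta)$ satisfies the following for all $n\ge2$.*

1. *(Approximation Factor)* $\sum_{t=2}^n d(x_t,S_{t-1})^2=O\big(\Lambda(X_n)+\log(2\min\{k,\beta\})\cdot\mathcal V_k(X_n)\big)$.
2. *(Center Complexity)* $|S_n|=O(k+k\log n/\beta)$.
3. *(Memory and Time Complexity) At time $n$ it stores $O(k\log n)$ points, and it performs $O(k\log n)$ distance computations and one streaming $k$-center update. If $\beta=\infty$, both bounds are $O(k)$.*

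The case $\beta=1$ implies the guarantee of [BIMD23], with a stronger benchmark and fewer centers. Since no randomness is used, the theorem also holds when the stream is chosen in response to the learner's centers.

Our second result shows that every point of this trade-off is optimal. Let
$$R(k,m,n)=\log\big(2+\min\{k,\ k\log n/m\}\big).$$

**Theorem 2 (Lower Bound).** *Let $m\ge k\ge1$ and $n\ge\max\{2,k^2\}$. For every randomized online algorithm that outputs at most $m$ centers at each time, there is a sequence $X_n\subset\mathbb R$ with $\Lambda(X_n)>0$ on which*
$$\mathbb E\sum_{t=2}^n d(x_t,S_{t-1})^2\ \ge\ \Omega\big(R(k,m,n)\big)\cdot\big(\Lambda(X_n)+\mathcal V_k(X_n)\big).$$

**Corollary 3.** *There is an absolute constant $C$ such that, for $m\ge Ck$ and $n\ge\max\{2,k^2\}$, the best ratio of loss to $\Lambda+\mathcal V_k$ achievable with $m$ centers on $n$ points is $\Theta(R(k,m,n))$. This holds for both deterministic and randomized algorithms, in every dimension.*

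To obtain the corollary from Theorem 1, take $\beta=\max\{1,Ck\log n/m\}$, or $\beta=\infty$ if this exceeds $k$.

The answer differs from that for paging, where doubling the cache gives a constant competitive ratio [ST85]. Here no number of centers that is independent of $n$ achieves ratio $o(\log k)$. We have not optimized constants, and for $k\le m<Ck$ we prove only the lower bound.

## 2 Related Work

Work on clustering in which the loss is paid before the update has focused on fixed comparators. Cohen-Addad, Guedj, Kanade and Rom [CGKR21] obtain sublinear regret on bounded data in exponential time; see also [GLWZ26]. Efficient algorithms with approximate regret for related objectives appear in [FPS21, HGKP26]. The closest paper to ours is [BIMD23]. We take from it the setting, the parameter $\Lambda$, and the use of a background $k$-center algorithm to measure scale.

Changing comparators are classical in online learning [HW98, Z03]. Blum and Srinivas [BS25] compete with $k$ moving points in a search problem with unsquared distances. They obtain ratio $O(k^4\log^2k)$ directly and $O(k^2)$ through the $k$-server problem. Their rule of letting newer points displace older ones is related to our second deadline. Coester, Huang and Mitzenmacher [CHM26] compete with moving centers when the learner sees the data before moving and pays for its own movement.

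With unsquared distances, the analogue of $\mathcal V_k$ is the offline $k$-server cost with free initial placement, so $k$-server algorithms [KP95] apply. They give no such guarantee for squared distances, which violate the triangle inequality. We know of no earlier competitive bound against $\mathcal V_k$.

Several of our tools come from other areas. The eviction clock is that of Young's GreedyDual algorithm for weighted paging [Y94]. Keeping a small net at each scale is familiar from sliding-window $k$-center [CSS16]. Opening a center where cost has accumulated is familiar from deterministic online facility location [F08]. The telescoping sum of volume ratios in Lemma 15 is the device used for tree embeddings in [FRT04].

## 3 Preliminaries

**Notation.** We write $X_t=(x_1,\dots,x_t)$, and $B(x,r)$ for the closed ball of radius $r$ around $x$. The distance to the empty set is $\infty$. The optimal $k$-means cost is $\mathcal L_k(X_n)=\min_{|S|\le k}\sum_td(x_t,S)^2$. Logarithms are to base 2 unless written $\ln$, and powers of two may have negative exponents. All implicit constants are absolute.

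**Setting.** The sequence $X$ is arbitrary, and Algorithm 1 knows neither its length nor its scale. We use one earlier result.

**Proposition 4** (the doubling algorithm [CCFM97], run with $2k$ centers). *There is a deterministic online algorithm that stores $O(k)$ points and maintains a set $Z_t$ of at most $2k$ centers and a nondecreasing number $w_t$ such that*
$$\max_{s\le t}d(x_s,Z_t)\le w_t\le 8\min_{|Z|\le 2k}\ \max_{s\le t}d(x_s,Z).$$

## 4 The Tracking Cost, $\mathcal V_k$

The $k$-means cost partitions the data and charges each part for its spread around one point. We keep the partition, but charge each part for how much it moves.

**Definition 5 (Tracking Cost).** $\mathcal V_k(X_n)$ is the minimum of $\sum_j V(X^j)$ over all partitions of $X_n$ into at most $k$ subsequences $X^j$. We call these subsequences *tracks*.

For comparison, let $\mathcal M_k(X_n)$ be the infimum, over $k$ trajectories $c^j=(c^j_1,\dots,c^j_n)$, of
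$$\sum_{t=1}^n\min_j d(x_t,c^j_t)^2+\sum_{j=1}^kV(c^j).$$

**Proposition 6.** $\mathcal M_k\le\mathcal V_k\le8\mathcal M_k\le8\mathcal L_k$.

*Proof.* For the first inequality, let $c^j_t$ be the latest point of track $j$, or its first point if it has not yet started. For the last, use constant trajectories. For the middle one, note that sequences $Y,Y'$ of equal length satisfy
$$V(Y)\le2V(Y')+8\sum_id(y_i,y_i')^2.\tag{1}$$
Indeed, $d(y_a,y_b)^2\le2d(y'_a,y'_b)^2+4d(y_a,y'_a)^2+4d(y_b,y'_b)^2$, and each index occurs in at most two terms of $V(Y)$. Now assign each $x_t$ to its nearest trajectory and apply (1) to each track. ∎

The charge $V(c)$ covers the usual models of change. In a region of diameter $\Delta$, it is at most $\Delta^2$ times the number of jumps, and at most $\Delta$ times the path length. For a simple random walk it is almost surely $(2+o(1))\,n\ln\ln n$ [LL15].

One might prefer to charge a track only for the squares of its consecutive steps. No learner with few centers can compete with that benchmark.

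**Proposition 7.** *If $V$ is replaced by the sum of squared consecutive steps, then already for $k=2$ every algorithm with $m$ centers has ratio $\Omega(n/m^2)$.*

*Proof.* Take $N\ge4m$ and the sequence $1,1,2,2,\dots,N,N,U$, with $U$ uniform in $\{1,\dots,N\}$. Two tracks walk together, and one stops at $U$. Their squared steps total at most $2N$, and $\Lambda\le N$. With probability at least $1/2$, the point $U$ is at distance at least $N/(8m)$ from all $m$ centers. ∎

The square variation is the smallest charge that dominates the squared steps and does not increase when points are deleted.

**Proof idea of Theorem 2.** We build a path that zigzags at many scales. Occasionally the stream recalls the point at which the current zigzag of a random scale began. To be ready for this, the learner needs a center for every scale.

An offline solution sends a group of $D$ tracks along the path and leaves a member waiting at each point that will be recalled. The group is therefore smaller at finer scales. A smaller group can afford a rougher path, provided its members take turns waiting, and we make the path rougher in exactly this proportion. The recalls that reduce the group from $s$ members to $s-1$ then cost the learner about a $1/s$ fraction of the whole tracking cost. Summing over $s$ gives $\log D$. The proof is in Appendix A.

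## 5 Algorithm Description

### 5.1 Motivation: Neither Recency Nor Surprise Is Enough

Suppose the learner keeps the $m$ most recent distinct points. A cluster that emits many nearly identical points then pushes every other cluster out of memory, while adding almost nothing to $\mathcal V_k$.

Suppose instead that it keeps each point for a time proportional to the loss the point caused. A cluster that creeps away in tiny steps then earns almost no time. It is forgotten at its first pause, and its next point costs the square of the whole distance travelled.

So the learner must also keep the leading point of each trail. It does not know which points belong to the same trail, however. When one cluster passes another, the leading point of the second looks like an old point of the first. Our algorithm makes this mistake, and the analysis bounds what it costs.

### 5.2 Our Algorithm

Below, $A\ge2$ is an absolute integer constant, fixed in Section 6. All sets start empty and $T$ starts at $0$.

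> **Algorithm 1:** $\mathrm{Online\_Track}(X,k,\beta)$. For $t=1,2,\dots$:
>
> 1. Let $\ell_t=d(x_t,S_{t-1})^2$, with $\ell_1=0$. Update $(Z_t,w_t)$ as in Proposition 4.
> 2. For each $s\in G$, set $b_s\gets\min\{b_s,\ T+d(x_s,x_t)^2\}$.
> 3. Add $t$ to $G$, with $a_t\gets T+\ell_t$ and $b_t\gets\infty$.
> 4. If $|G|>Ak$, evict an $s\in G$ minimizing $\max\{a_s,b_s\}$, and set $T$ to this value.
> 5. If $\beta<\infty$, then for each power of two $\rho\in[w_t/t,\ w_t]$:
>     - If $d(x_t,Q_\rho)>\rho$, add $x_t$ to $Q_\rho$ with weight $0$.
>     - Add $\ell_t$ to the weight of the point of $Q_\rho$ nearest to $x_t$.
>     - If $Q_\rho\cap B(x_t,3\rho)$ has weight at least $\beta\rho^2$ and $d(x_t,H_\rho)>6\rho$, add $x_t$ to $H_\rho$.
>     - If $|Q_\rho|=2k$ or $Q_\rho$ has weight at least $Ak\rho^2$, *end the phase*: set $H'_\rho\gets H_\rho$, then empty $Q_\rho$ and $H_\rho$.
> 6. Empty $Q_\rho,H_\rho,H'_\rho$ for all other $\rho$.
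> 7. Output $S_t=Z_t\cup\{x_s:s\in G\}\cup\bigcup_\rho(H_\rho\cup H'_\rho)$.

**Scale Approximation:** The centers $Z_t$ cap the loss of any single point. The radius $w_t$ identifies the $O(\log t)$ scales that matter, which we call *active*.

**Two Deadlines:** The cache $G$ has a clock $T$, whose value after step $t$ we denote by $T_t$, with $T_0=0$. The deadline $a_s$ records how surprising $x_s$ was. The deadline $b_s$ records how well later points replace it. Every $s\in G$ always satisfies $\max\{a_s,b_s\}\ge T$, so $T$ never decreases.

**Hot Spots:** At an active scale $\rho$, the net $Q_\rho$ records where the losses of the current phase occurred. The set $H_\rho$ marks the regions whose loss has reached $\beta\rho^2$. These *hot spots* are kept for one more phase, in $H'_\rho$.

## 6 Analysis of Algorithm 1

Fix $n$ and an optimal partition of $X_n$ into tracks. Write $\mathcal V=\mathcal V_k(X_n)$ and $\mathrm{ALG}=\sum_{t\le n}\ell_t$. Let $V_j(t)$ be the square variation of the part of track $j$ in $X_t$. A maximizing subsequence can always be extended to the last point, so
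$$V_j(t)\ge V_j(s)+d(x_s,x_t)^2\qquad\text{for } s<t \text{ in track } j.\tag{2}$$

If $2k$ of the points $x_s,\dots,x_t$ are pairwise at distance at least $\rho$, then at least $k$ of them follow another one in the same track. In that case
$$\sum_j\big(V_j(t)-V_j(s)\big)\ge k\rho^2.\tag{3}$$
When $w_n>0$, farthest-first traversal finds $2k$ points of $X_n$ at pairwise distance at least $w_n/8$. Hence
$$kw_n^2\le64\,\mathcal V.\tag{4}$$

We measure time with a clock that advances whenever the algorithm or the tracks do something costly.

**Definition 8 (clock and misses).** Let $\theta_0=0$ and
$$\theta_t=T_t+\frac1k\sum_jV_j(t)+\frac1{Ak}\sum_{s\le t}\ell_s+w_t^2+\sum_{s\le t}\frac{w_s^2}{s^2}.$$
All five terms are nondecreasing. A step $t$ is a *miss* if it has an immediate predecessor $s$ in its track and
$$d(x_s,x_t)^2+(\theta_{t-1}-\theta_s)<2^{-18}\ell_t.$$
Its *radius* $\rho_t$ is the power of two with $16\rho_t\le\sqrt{\ell_t}<32\rho_t$. Its *window* is $W_t=[\theta_{t-1}-\rho_t^2/8,\ \theta_{t-1}]$.

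For a miss we have $\sqrt{\ell_t}\le d(x_s,x_t)+w_{t-1}$, and therefore $\rho_t\le w_{t-1}/8$. In particular, $W_t\subset(0,\theta_n]$.

The proof has three steps. The first shows that the clock runs slowly (Section 6.1).

**Proposition 9.** $k\theta_n\le\frac3A\mathrm{ALG}+194\,\mathcal V$.

The second records all that we need to know about misses (Section 6.2).

**Proposition 10.** *Let $t$ be a miss with predecessor $s$ and radius $\rho$.*

1. *(Separation) If $t'\ne t$ is a miss of the same radius and $W_t\cap W_{t'}\neq\emptyset$, then $d(x_t,x_{t'})\ge16\rho$.*
2. *(Second track) There is a step $s'$ of another track, with $s<s'<t$, such that $x_s,x_{s'}\in B(x_t,\rho/4)$ and $d(x_s,x_{s'})\ge\rho/8$. Moreover, $\theta_{t-1}-\theta_s\le\rho^2/256$.*
3. *(Little recent loss) The steps $t'<t$ with $\theta_{t'-1}\in W_t$ and $x_{t'}\in B(x_t,\rho)$ have total loss at most $2\beta\rho^2$.*

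The third is the geometric core of the argument (Appendix B).

**Proposition 11.** *With an implicit constant that does not depend on $A$,*
$$\sum_{\text{misses }t}\rho_t^2=O\big(k\theta_n+\log(2\min\{k,\beta\})\,\mathcal V\big).$$

*Proof of Theorem 1.*

**Approximation Factor:** Every step $t\ge2$ has $\ell_t\le2d(x_t,X_{t-1})^2+2w_n^2$. By (4), the first steps of the tracks cost at most $2\Lambda(X_n)+128\mathcal V$ in total.

The other steps that are not misses cost at most $2^{18}(\mathcal V+k\theta_n)$, because the intervals $[\theta_s,\theta_{t-1}]$ along one track do not overlap. A miss costs at most $2^{10}\rho_t^2$. By Proposition 11,
$$\mathrm{ALG}\le2\Lambda(X_n)+C_0\big(k\theta_n+\log(2\min\{k,\beta\})\,\mathcal V\big),$$
where $C_0$ does not depend on $A$. Fix $A\ge6C_0$. Proposition 9 gives $C_0k\theta_n\le\mathrm{ALG}/2+O(\mathcal V)$, and rearranging proves part 1.

**Center Complexity and Memory:** The hot spots of one phase at scale $\rho$ are more than $6\rho$ apart. The balls of radius $3\rho$ around them are thus disjoint, and each holds weight at least $\beta\rho^2$. Before the last step of the phase, the total weight is below $Ak\rho^2$. A phase therefore has at most $Ak/\beta+1=O(k/\beta)$ hot spots.

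At most $1+\log n$ scales are active, each net has at most $2k$ points, and $|Z_n|+|G|=O(k)$. This proves parts 2 and 3. ∎

The proof uses only the triangle inequality and, in Appendix B, linear interpolation. Every finite metric space embeds isometrically in a normed space, so Theorem 1 holds in all metric spaces.

### 6.1 Proof of Proposition 9: Bounding the clock

Say that index $s$ *lives* from $T_{s-1}$ until the value $T$ takes when $s$ is evicted, or until $T_n$ if it is not evicted. Each increase of $T$ is covered by the lives of $Ak+1$ indices. The lifetimes therefore sum to at least $AkT_n$.

Let $t$ be the successor of $s$ in its track. Either $s$ is evicted before step $t$, or $b_s\le T_{t-1}+d(x_s,x_t)^2$ from step $t$ onward. Since $T\le\max\{a_s,b_s\}$ while $s\in G$, the lifetime of $s$ is at most
$$\ell_s+d(x_s,x_t)^2+T_{t-1}-T_{s-1}.$$
The last index $s$ of a track lives for at most $T_n-T_{s-1}$. Summing along the tracks gives $AkT_n\le\mathrm{ALG}+\mathcal V+kT_n$. Hence
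$$k\theta_n\le\frac{\mathrm{ALG}+\mathcal V}{A-1}+\mathcal V+\frac{\mathrm{ALG}}A+3kw_n^2,$$
and (4) completes the proof. ∎

### 6.2 Proof of Proposition 10: The structure of a miss

**Separation.** By symmetry, assume $t<t'$. Then $T_{t'-1}-T_{t-1}\le\rho^2/8<\ell_t$, so $T_{t'-1}<a_t$. Thus $x_t\in S_{t'-1}$, and $d(x_t,x_{t'})\ge\sqrt{\ell_{t'}}\ge16\rho$.

**Second track.** The definition of a miss gives $d(x_s,x_t)<\rho/16$ and $\theta_{t-1}-\theta_s<\rho^2/256$.

Suppose an index $p\in[s,t)$ is evicted before step $t$. At that moment $b_p=T_{p'-1}+d(x_p,x_{p'})^2$ for some $p'\in(p,t)$, and $b_p\le T_{t-1}$. Therefore
$$d(x_p,x_{p'})^2\le T_{t-1}-T_s<(\rho/16)^2.$$
Repeating this from $p=s$ gives a chain of points, with hops shorter than $\rho/16$, that ends in $S_{t-1}$. Its last point is at distance at least $16\rho$ from $x_t$.

Let $x_{s'}$ be the first point of the chain at distance at least $\rho/8$ from $x_s$. Then $d(x_{s'},x_t)\le\rho/8+\rho/16+\rho/16=\rho/4$. Since $s<s'<t$, the step $s'$ belongs to another track.

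**Little recent loss.** Assume $\beta<\infty$. The steps $t'<t$ with $\theta_{t'-1}\in W_t$ are consecutive, and together they advance $\theta$ by at most $\rho^2/8$. Each of them satisfies $w_{t'}/t'\le\rho$ and $w_{t'}^2\ge w_{t-1}^2-\rho^2/8\ge\rho^2$. So the scale $\rho$ is active at all of them.

A complete phase at scale $\rho$ advances $\theta$ by at least $\rho^2$, either by (3) or through its loss. At most one phase therefore ends during these steps. They belong to at most two phases, and the hot spots of both are in $S_{t-1}$.

Suppose that, within one of these phases, the steps in question had loss at least $\beta\rho^2$ inside $B(x_t,\rho)$. Let $t'$ be the last such step in that ball. All of this loss was added to net points in $B(x_{t'},3\rho)$. After step $t'$ there is thus a hot spot within $6\rho$ of $x_{t'}$, and hence within $7\rho$ of $x_t$. This contradicts $\sqrt{\ell_t}\ge16\rho$. ∎

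## Appendix A: Proof of Theorem 2

Let $\lambda=\min\{k,k\log n/m\}$. If $\lambda$ is bounded by a constant, we only need ratio $\Omega(1)$. Take $x_1=0$. Among the disjoint intervals $[4^i/2,\ 3\cdot4^i/2]$ for $1\le i\le2m$, some interval avoids $S_1$ with probability at least $1/2$. Set $x_2=\dots=x_n=4^i$ for that $i$. The expected loss is at least $16^i/8$, while $\Lambda+\mathcal V_k\le2\cdot16^i$.

From now on, $\lambda$ exceeds a sufficiently large constant. Set
$$D=\lfloor\lambda^{1/4}\rfloor,\quad g=\Big\lfloor\frac k{D+1}\Big\rfloor,\quad h=\Big\lceil\frac mg\Big\rceil,\quad L=Dh,\quad b=(100D)^2,\quad\eta=\frac1{8h}.$$

**The path.** For each *level* $h\le i\le L$, let $N_i=b^{i-h}$ and $r_i=\sqrt{N_i/i}$. Put $N=N_L$. Note that $b/2\le r_{i+1}^2/r_i^2\le b$.

A *node* of level $i$ is an interval $[a,a+N_i)\subseteq[0,N)$ with $N_i\mid a$. The nodes form a $b$-ary tree whose leaves have level $h$. Let $\psi$ denote distance to the nearest integer, and define the Takagi-type function
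$$P(u)=\sum_{i=h}^Lr_i\,\psi(u/N_i)\ \in[0,r_L].$$
If $|u-u'|=\Delta$, then
$$|P(u)-P(u')|\le h^{-1/2}\sum_i\min\{\sqrt{N_i},\ \Delta/\sqrt{N_i}\}\le3\sqrt{\Delta/h}.$$
Hence
$$V(P(0),\dots,P(N))\le9N/h.\tag{5}$$

Consider a node $[a,a+N_i)$. The terms of level at most $i$ vanish at its endpoints. The terms of higher level change across it by at most $2r_i/\sqrt b$ in total. The terms of lower level sum to at most $r_i/\sqrt b$. Thus, for $u$ in the node,
$$|P(a+N_i)-P(a)|\le\frac{2r_i}{\sqrt b},\qquad|P(u)-P(a)-r_i\psi(u/N_i)|\le\frac{r_i}{50}.\tag{6}$$

**The sequence.** We use $g$ copies of the tree, with origins $o_\gamma=2\gamma r_L$. The sequence begins with $o_1,\dots,o_g$. Then, for each $u=0,\dots,N-1$ in turn, there are $g$ steps.

In each step, for each copy $\gamma$ and each level $h<i<L$, the level-$i$ node of copy $\gamma$ that contains $u$ receives a *mark* with probability $\eta/(gN_i)$. All marks are independent. If the step has exactly one mark, on the node $[a,a+N_i)$ of copy $\gamma$, it emits the *recall* $o_\gamma+P(a)$. Otherwise it repeats the previous point.

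Since $h\le5Dm/k\le5D\log n/\lambda$, we have $\log N\le Dh\log b\le\frac14\log n$. The length is therefore $g(N+1)\le2kn^{1/4}\le n$. We pad it to $n$ with repeats.

**Lemma 12.** *Every algorithm with at most $m$ centers has expected loss $\Omega\big((gN/h)\log D\big)$ on this sequence.*

*Proof.* Fix a step at position $u$ and the centers chosen before it, which are independent of its marks. Call a level $i\in(h,L)$ *good* if $\psi(u/N_i)\ge1/4$.

For each copy $\gamma$ and good level $i$, take the interval of radius $r_i/10$ around the corresponding recall. By (6), its points are at distance between $0.13r_i$ and $0.62r_i$ from $o_\gamma+P(u)$. These intervals are therefore disjoint, and at most $m$ of them contain a center.

The expected number of marks in the step is below $1/2$, so each recall of level $i$ is emitted with probability at least $\eta/(2gN_i)$. An interval with no center thus contributes at least
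$$\frac{\eta}{2gN_i}\cdot\frac{r_i^2}{100}=\frac{\eta}{200\,g\,i}$$
to the expected loss. The expected loss of the step is at least
$$\frac\eta{200g}\Big(g\sum_{i\text{ good}}\frac1i-\frac mh\Big)\ge\frac\eta{200}\Big(\sum_{i\text{ good}}\frac1i-1\Big).$$
Each level is good for at least half of the positions $u$, and $\sum_{h<i<L}1/i\ge\ln(D/2)$. Summing over the $gN$ steps proves the lemma. ∎

**Lemma 13.** $\mathbb E[\Lambda(X_n)+\mathcal V_k(X_n)]=O(gN/h)$.

*Proof.* Each copy gets $D+1$ tracks: one *leader* and $D$ *helpers*. A repeated point joins the track of the point it repeats, at no cost. We describe the assignment within one copy.

**Assigning the recalls.** All helpers are *present* at the root. We proceed down the tree. At a node $v$ of level $i$, each helper present at the parent *waits* at $v$ with probability $1/(i+1)$, independently. Otherwise it is present at $v$.

We couple this choice with the marks. Given the higher levels, let $p_v$ be the probability that some helper waits at $v$. The node $v$ receives $\eta$ marks in expectation, so it is marked with probability at most $\eta$.

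- If $p_v\ge\eta$, we draw the waiting set so that it is nonempty whenever $v$ is marked.
- If $p_v<\eta$, we draw it independently of the marks and call $v$ *deficient*.

The draw uses only the marks of $v$ and fresh randomness. Different nodes have independent marks, so the waiting sets keep the joint distribution described above.

A recall of a deficient node goes to the leader, as does the origin. Any other recall goes to a helper waiting at its node.

A helper is present at a given node of level $i$ with probability $i/L$. Writing $r_v=r_i$ for such a node, we obtain, for each helper and level,
$$\mathbb E\sum_{v\text{ present, of level }i}r_v^2=\frac NL.\tag{7}$$

**The leader.** The number $s$ of helpers present at the parent of a level-$i$ node is binomial with mean $(i+1)/h$. Since $p_v\ge1-e^{-s/(i+1)}\ge\frac12\min\{1,s/(i+1)\}$, a deficient node has $s<(i+1)/(4h)$. By a Chernoff bound, this has probability at most $e^{-i/(8h)}$. It is also independent of the marks of $v$.

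By (6), a recall of level $i$ at position $u$ is within $r_i$ of $o_\gamma+P(u)$. By (1) and (5), the leader's expected square variation is at most
$$\frac{18N}h+8\sum_{i>h}\frac N{N_i}\,\eta\,e^{-i/(8h)}\,r_i^2=O\Big(\frac Nh\Big).$$

**A helper.** The nodes at which a helper waits are disjoint, and each recall occurs while $u$ is in its node. So the helper's track consists of points $o_\gamma+P(a)$, where $a$ runs in nondecreasing order through left endpoints of these nodes.

Take two such endpoints $a<a'$, and split $[a,a')$ into maximal nodes. The parent of a maximal node has $a$ or $a'$ in its interior. It is therefore a proper ancestor of a node where the helper waits. It follows that the helper is either present or waiting at each maximal node, and that the maximal nodes of any one level have at most two parents.

Let $s_i\le2b$ be the number of maximal nodes of level $i$, and let $i^*$ be the highest level with $s_i\ge1$. The levels $i\le i^*-2$ contribute at most $4b\,r_{i^*-2}\le8r_{i^*}$ to $\sum_is_ir_i$. So (6) gives
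$$|P(a')-P(a)|^2\le\frac4b\Big(\sum_is_ir_i\Big)^2=O\Big(\sum_i\frac{s_i^2r_i^2}b\Big).$$
Write $s_i=s_i'+s_i''$, counting present and waiting nodes respectively. Then $s_i^2/b\le4s_i'+2(s_i'')^2/b$.

Now sum over disjoint intervals $[a,a')$. The helper's square variation is $O(\Sigma_1+\Sigma_2)$, where
$$\Sigma_1=\max_{\mathcal F}\sum_{v\in\mathcal F}r_v^2,\qquad\Sigma_2=\sum_{v\text{ present}}\frac{Y_v^2\,r_v^2}{b^2}.$$
Here $\mathcal F$ ranges over families of disjoint nodes at which the helper is present, and $Y_v$ is the number of children of $v$ at which it waits.

For a present node of level $i>h$, the variable $Y_v$ is binomial with parameters $b$ and $1/i$. By (7),
$$\mathbb E\Sigma_2\le\frac NL\sum_{h<i\le L}\Big(\frac1{bi}+\frac1{i^2}\Big)=O\Big(\frac NL\Big).$$

For $\Sigma_1$, condition on the helper being present at a node $v$ of level $i$. Let $M_{i'}$ be $r_{i'}^2$ times the number of present nodes of level $i'$ inside $v$. As $i'$ decreases from $i$ to $h$, this is a martingale starting at $r_v^2$. The step to level $i'$ has conditional variance $M_{i'+1}\,r_{i'}^2/(i'+1)$. The final value $F_v=M_h$ therefore has mean $r_v^2$ and variance
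$$r_v^2\sum_{h\le i'<i}\frac{r_{i'}^2}{i'+1}\le\frac{4r_v^4}{bi}.$$
By Chebyshev's inequality, $F_v<r_v^2/2$ with probability at most $16/(bi)$.

The value $F_v$ is $1/h$ times the number of present leaves in $v$. Hence $\sum_{v\in\mathcal F}F_v\le F_{\rm root}$ for every $\mathcal F$, and
$$\Sigma_1\le2F_{\rm root}+\sum_{v\text{ present}}r_v^2\,\mathbf 1(F_v<r_v^2/2).$$
By (7), $\mathbb E\Sigma_1\le\frac NL\big(2+16\ln D/b\big)=O(N/L)$.

**The total.** The $D$ helpers together have expected square variation $O(DN/L)=O(N/h)$. Summing over the copies gives $O(gN/h)$ for the whole partition.

Finally, a point that is not first in its track contributes at most its squared step to $\Lambda$. Each of the at most $g(D+1)$ first points, other than $x_1$, is within $2r_L$ of an earlier point. These contribute $O(gDr_L^2)=O(gN/h)$. ∎

By Lemmas 12 and 13, some realization of the sequence has expected loss $\Omega(\log D)\cdot(\Lambda+\mathcal V_k)$. It has $\Lambda>0$ because $g\ge2$. Since $\log D=\Omega(R(k,m,n))$, this proves Theorem 2. ∎

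## Appendix B: Proof of Proposition 11

We view the tracks as moving continuously with the clock. Let $c_j(\theta_t)$ be the latest point of track $j$ in $X_t$, or its first point if it has not yet started, and interpolate linearly. This is well defined, since by (2) no track moves in a step with $\theta_t=\theta_{t-1}$. In this appendix, "time" means a value of the clock.

Let $\omega_j$ be the measure that spreads mass $3(V_j(t)-V_j(t-1))$ uniformly over $[\theta_{t-1},\theta_t]$. Any time interval consists of a run of whole steps and at most two partial steps. So (2) and the Cauchy–Schwarz inequality give
$$d(c_j(u),c_j(v))^2\le\omega_j([u,v]).\tag{8}$$
Let $\mu_j$ be $\omega_j$ plus Lebesgue measure on $[0,\theta_n]$. The measures $\omega_j$ have total mass $3\mathcal V$. The measures $\mu_j$ have total mass at most $3\mathcal V+k\theta_n$.

Let $n_j(u,r)$ be the number of tracks within distance $r$ of track $j$ at time $u$, including $j$. For a miss $t$, let $B_t=B(x_t,\rho_t/2)$. Let $I_t$ be the longest subinterval of $W_t$ that ends at $\theta_{t-1}$ and throughout which $B_t$ contains some track. Finally, put
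$$\Gamma=10^5,\qquad\delta_i=100^{-i}/200.$$

We first show that each miss is preceded by one of two things. Either some tracks move or wait with few companions, or one large group moves while a few tracks stand apart from it.

**Lemma 14.** *Every miss $t$ has a level $i\ge0$ with the following property. Write $\rho=\rho_t$, $q=\Gamma^i$ and $\delta=\delta_i\rho$. There are a set $J$ of tracks and intervals $E_j\subseteq I_t$ such that, for all $j\in J$ and $u\in E_j$,*
$$c_j(u)\in B_t\qquad\text{and}\qquad n_j(u,\rho)\ge n_j(u,\delta)+q/4.\tag{9}$$
*Moreover, one of the following holds, again for all $j\in J$ and $u\in E_j$.*

- **Type (a).** *$|J|\ge q/4$, $\ \mu_j(E_j)\ge\delta^2$, and $n_j(u,\delta)\le20\Gamma q$.*
- **Type (b).** *For some $\kappa\in[q,k]$, we have $|J|\ge\kappa/2$, $\ \omega_j(E_j)\ge\delta^2/4$, and $n_j(u,\delta)\le3\kappa$. There are also a time $v\in I_t$, a point $z$, and a set $O$ of at most $2\Gamma q$ tracks, none depending on $j$ or $u$, such that $u\le v$, $\ d(c_j(u),z)\le1.2\delta$, and every track $j'$ with $d(c_{j'}(v),c_j(u))\le\delta/4$ belongs to $O$.*

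*Proof.* Rescale distances by $\rho$, and times and measures by $\rho^2$, so that $\rho=1$. Let $R_i=\frac12-40\delta_i$ and $\tau_i=\frac18-\delta_i$.

Say that level $i$ *occurs* if, at some time $u_0\in I_t$ with $u_0\ge\theta_{t-1}-\tau_i$, the ball $B(x_t,R_i)$ contains $\Gamma^i$ disjoint pairs of tracks, each pair at distance at least $20\delta_i$. Level 0 occurs at time $\theta_{s'}$ by Proposition 10(2), since the track of $t$ stays at $x_s$ during $[\theta_s,\theta_{t-1}]$. Let $i$ be the largest level that occurs, and fix $u_0$ and the $q$ pairs.

Consider any time in $I_t$ that is at least $u_0-2\delta^2$. Take a maximal family of disjoint pairs in $B(x_t,R_i+30\delta)$ at distance at least $\delta/5=20\delta_{i+1}$. Level $i+1$ does not occur, so there are fewer than $\Gamma q$ such pairs. Call their members *strays*, and call the remaining tracks in this ball the *core*. Thus there are fewer than $2\Gamma q$ strays, and the core has diameter less than $\delta/5$.

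**Stage 1: following the pairs.** Run time backward from $u_0$. Call a track *displaced* once it has been at distance $\delta$ from its position at $u_0$. Stop when at least half of the $q$ pairs have a displaced member, or when time $\delta^2$ has elapsed.

Up to the stopping time, more than half of the pairs have both members within $\delta$ of their initial positions. Call these pairs *stable*. They keep $B_t$ occupied, so the whole period lies in $I_t$. Each stable pair stays at distance at least $18\delta$, so at most one of its members is within $\delta$ of any given point. Hence (9) holds for every track in $B_t$ during this period.

In either stopping case, (8) gives at least $q/2$ tracks $j$ of the pairs, each with an interval $E_j$ of this period such that $\mu_j(E_j)\ge\delta^2$ and $j$ stays within $\delta$ of $c_j(u_0)$ during $E_j$. If $n_j(u,\delta)\le20\Gamma q$ throughout these intervals, we have type (a).

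Otherwise, at some time $v$, more than $20\Gamma q$ tracks lie in $B(x_t,R_i+2\delta)$. Let $K$ be the core and $O$ the set of strays at time $v$. Then $\kappa=|K|>18\Gamma q$, and some member of $K$ is at a point $z\in B(x_t,R_i+2\delta)$. Each stable pair has a member at distance at least $9\delta$ from $z$. These members form a set $K'$ with $|K'|>q/2$.

**Stage 2: following the core.** Run time backward from $v$, now measuring displacement from the positions at $v$. Stop when at least half of $K$ is displaced, at least half of $K'$ is displaced, or time $\delta^2$ has elapsed. As before, the whole period lies in $I_t$.

Throughout this period, more than $\kappa/2>9\Gamma q$ members of $K$ are within $1.2\delta$ of $z$. They cannot all be strays, so the current core lies within $1.4\delta$ of $z$. Consequently:

> $(*)$ Every track $j$ in $B(x_t,R_i+10\delta)$ at distance at least $3\delta$ from $z$ has $n_j(u,\delta)<2\Gamma q$ and $n_j(u,1)>9\Gamma q$.

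Suppose we stop because of $K'$ or because of elapsed time. Then at least $q/4$ members of $K'$ accumulate $\mu_j$-measure at least $\delta^2$ while staying within $\delta$ of their positions at $v$. By $(*)$, we have type (a).

Otherwise, let $J$ be the displaced members of $K$, so $|J|\ge\kappa/2$. For $j\in J$, choose an interval $E_j$ of this period in which $d(c_j(u),c_j(v))$ stays in $[\delta/2,\delta]$ and takes both extreme values. We check the conditions of type (b).

- By (8), $\omega_j(E_j)\ge\delta^2/4$. Also, $d(c_j(u),z)\le1.2\delta$.
- More than half of $K'$ stays in $B_t$ at distance at least $8\delta$ from $z$. This gives (9).
- If $d(c_{j'}(v),c_j(u))\le\delta/4$, then $\delta/4\le d(c_{j'}(v),c_j(v))\le5\delta/4$. So $j'$ is a stray at time $v$, that is, $j'\in O$.

Thus we have type (b) unless $n_j(u,\delta)>3\kappa$ for some $j\in J$ and $u\in E_j$. In that case, more than $3\kappa$ tracks are within $2.2\delta$ of $z$ at time $u$. At time $v$, at most $\kappa+2\Gamma q\le2\kappa$ tracks are within $4\delta$ of $z$. So at least $\kappa\ge q$ tracks cross the annulus $3\delta\le d(\cdot,z)\le4\delta$ during $[u,v]$. By (8) and $(*)$, their crossings give type (a). ∎

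Fix the objects of Lemma 14 for each miss. Call a miss *crowded* if it has type (b) with $\kappa>\beta\,\Gamma^{2i+3}$. There are no crowded misses when $\beta=\infty$.

**Lemma 15.** *The misses that are not crowded satisfy* $\sum\rho_t^2=O\big(k\theta_n+\log(2\min\{k,\beta\})\,\mathcal V\big)$.

*Proof.* Fix a level $i$ and a type. For type (a), let $M=21\Gamma q$ and $\nu_j=\mu_j$. For type (b), let $M=4\min\{k,\beta\}\Gamma^{2i+3}$ and $\nu_j=\omega_j$. Define
$$f_j(u,r)=\ln\min\{n_j(u,r),M\}.$$
Let each miss of this level and type collect the amount
$$\sum_{j\in J}\int_{E_j}\big(f_j(u,\rho_t)-f_j(u,\delta_i\rho_t)\big)\,d\nu_j(u).$$

By (9) and the choice of $M$, the integrand is at least $\ln\big(1+q/(4n_j(u,\delta))\big)$. This is at least $1/(81\Gamma)$ for type (a), and at least $q/(13\kappa)$ for type (b). In both cases the miss collects
$$\Omega(q\,\delta_i^2\rho_t^2)=\Omega(10^i\rho_t^2).$$

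Now fix a track $j$ and a time $u$. By Proposition 10(1), at most one miss of each radius has $u\in W_t$ and $c_j(u)\in B_t$. The function $f_j(u,\cdot)$ is nondecreasing with values in $[0,\ln M]$. Summing over powers of two,
$$\sum_\rho\big(f_j(u,\rho)-f_j(u,\delta_i\rho)\big)\le\lceil\log(1/\delta_i)\rceil\,\ln M.$$
So the sum of $\rho_t^2$ over these misses is $O\big(10^{-i}(i+1)\ln M\big)$ times the total mass of the measures $\nu_j$.

For type (a), $\ln M=O(i+1)$ and the mass is at most $3\mathcal V+k\theta_n$. For type (b), $\ln M=O\big(i+\log(2\min\{k,\beta\})\big)$ and the mass is $3\mathcal V$. Summing over $i$ proves the lemma. ∎

A crowded miss is preceded by a great deal of movement. By Proposition 10(3), it is also preceded by little loss. This leaves enough movement to pay for it that no smaller miss has claimed.

**Lemma 16.** *The crowded misses satisfy* $\sum\rho_t^2\le3\mathcal V$.

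*Proof.* Let $\omega$ be the measure on pairs (track, time) that restricts to $\omega_j$ on track $j$. It has no atoms and has total mass $3\mathcal V$. For a crowded miss $t$, let $U_t=\bigcup_{j\in J}\{j\}\times E_j$. Since $\delta_i^2\ge\Gamma^{-i-1}$,
$$\omega(U_t)\ge\kappa\,\delta_i^2\rho_t^2/8\ge3\beta\Gamma q\,\rho_t^2.$$

Say that a crowded miss $t'$ *competes* with $t$ if $\rho_{t'}\le\rho_t$ and $U_{t'}\cap U_t\ne\emptyset$. We allow $t'=t$. We claim that
$$\sum_{t'\text{ competes with }t}\rho_{t'}^2\le3\beta\Gamma q\,\rho_t^2.\tag{10}$$
Given (10), process the crowded misses in nondecreasing order of radius. Each miss $t$ can take a subset of $U_t$ of measure $\rho_t^2$ that is disjoint from all subsets taken before. This proves the lemma.

To prove (10), let $\delta,v,z,O$ be the objects belonging to $t$. For each competitor $t'$, choose $(j,u)\in U_t\cap U_{t'}$. Then $u\in I_t\cap I_{t'}$ and $c_j(u)\in B_t\cap B_{t'}$.

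**Case 1: $t'<t$.** We have $u\le\theta_{t'-1}\le\theta_{t-1}$, so $\theta_{t'-1}\in W_t$. Also, $d(x_t,x_{t'})\le\rho_t$. Since $\rho_{t'}^2\le\ell_{t'}/256$, Proposition 10(3) shows that these competitors contribute at most $\beta\rho_t^2/128$.

**Case 2: $t'\ge t$.** Here $u\le v\le\theta_{t-1}\le\theta_{t'-1}$, so $v\in I_{t'}$. In particular, the windows of all these competitors contain $v$.

If $\rho_{t'}\ge\delta/4$, then $d(x_{t'},z)\le\rho_{t'}/2+1.2\delta<8\rho_{t'}$. By Proposition 10(1), there is at most one such competitor of each radius. Together they contribute at most $\frac43\rho_t^2$.

If $\rho_{t'}<\delta/4$, we use that $B_{t'}$ contains a track at time $v$. That track is within $\delta/4$ of $c_j(u)$, so it belongs to $O$. By Proposition 10(1), each track of $O$ lies at time $v$ in at most one of these balls of each radius. These competitors contribute at most $2\Gamma q\cdot\frac43\rho_t^2$.

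The three contributions sum to at most $3\beta\Gamma q\,\rho_t^2$, which is (10). ∎

Lemmas 15 and 16 cover all misses, and none of their constants involves $A$. This proves Proposition 11. ∎
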